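\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\on}{\text{ on }}

\begin{document}
\begin{center}
{\large\bf MINIMAX PROPERTIES OF BETA AND DIRICHLET KERNEL\\[3pt]
DENSITY ESTIMATORS WITH LOCAL BANDWIDTHS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
With a constant bandwidth, the beta kernel estimator and its Dirichlet extension to the
$d$-dimensional simplex can be minimax in $L^p$ over a H\"older class of order $\beta$ only if
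$\beta\le2$ and $p<4$. We let the bandwidth depend on the point of estimation and on the data.
For every $d$, every $\beta>0$ and every finite $p\ge1$, we find the smallest possible maximal
risk up to constant factors. The minimax rate is then attained on a much larger set of pairs
$(\beta,p)$, which we determine completely, critical curves included. It is delimited by three
obstructions, located in the interior, along the edges and at the vertices of the simplex. For
beta kernels it contains every $\beta$ when $p\le3/2$ and every $p$ when $\beta\le1$.
\end{quotation}

\section{Introduction}

The subject of this paper is the range of losses and regularities for which a suitable bandwidth
makes a beta kernel estimator optimal.

Chen (1999) proposed these estimators as a remedy for the boundary bias of classical kernels on
$[0,1]$. They are the one-dimensional case of the Dirichlet kernel estimators of Aitchison and
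Lauder (1985), and we treat all dimensions together.

Let $\cS=\{(x_0,\dots,x_d)\in[0,1]^{d+1}:\sum_ix_i=1\}$. We identify $\cS$ with a subset of
$\mathbb R^d$ through $(x_1,\dots,x_d)$, so that $\cS=[0,1]$ if $d=1$. The data $X_1,\dots,X_n$
are independent with density $f$ on $\cS$. For $\beta,L>0$, let $m$ be the largest integer
strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of the densities whose partial
derivatives of order $m$ satisfy $|\partial f(x)-\partial f(y)|\le L|x-y|^{\beta-m}$. These
densities are allowed to vanish. For $1\le p<\infty$, put
\[
R_n(\tilde f,\beta,L)=\sup_{f\in\Sigma(\beta,L)}\big(E\|\tilde f-f\|_p^p\big)^{1/p},
\qquad r_n(\beta,L)=\inf_{\tilde f}R_n(\tilde f,\beta,L),
\]
where the infimum runs over all estimators. It is known that $r_n(\beta,L)$ has the order of
$\varphi_n(\beta)=n^{-\beta/(2\beta+d)}$; see Bertin, Genest, Klutchnikoff and Ouimet (2023,
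Equation~(3)).

The minimax study of beta kernels begins with Bertin and Klutchnikoff (2011). Their Theorem~1
states that a constant bandwidth gives the rate $\varphi_n(\beta)$ for $\beta\le2$ and $p<4$.
Bertin et al.\ (2023) noticed that the proof covers only $p<3$. They proved the statement in every
dimension for $p<3$ and for part of the range $3\le p<4$. They also extended the negative results
of the first paper: no deterministic constant bandwidth is minimax if $\beta>2$ or $p\ge4$. A
Lepski-type choice of a constant bandwidth is studied by Bertin and Klutchnikoff (2014), and
gamma kernels by Ouimet (2026).

To get past $\beta=2$ or $p=4$ with the same kernels, one must therefore allow more general
bandwidths. Theorem~\ref{th:1} gives an explicit deterministic bandwidth, depending on the point
of estimation, which replaces the condition $p<4$ by $p<4+2d/\beta$. Our main result,
Theorem~\ref{th:2}, gives the exact order of the best risk when the bandwidth may also depend on
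the data. Theorem~\ref{th:3} deduces a necessary and sufficient condition for minimaxity. The
answer involves the persistence exponent of the heat equation, and it is fully explicit for $d=2$.

Several ideas are borrowed. For classical kernels, Hazelton (1998) and Sain and Scott (2002)
observed that a local bandwidth can cancel the bias, and Devroye and Lugosi (2000) studied the
ideal local bandwidth. Choosing a bandwidth by comparison with a better estimator is the principle
of the double kernel method of Devroye (1989). Dembo, Poonen, Shao and Zeitouni (2002) used strong
approximation to reduce a persistence problem to a stationary Gaussian process in logarithmic
time. The processes that arise here are those of Dembo and Mukherjee (2015). These two papers work
up to factors $n^{o(1)}$, whereas we need estimates that lose only constants and that hold up to
the boundary of the simplex.

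The estimators and the results are presented in Section~2, and the proofs in Section~3.

\section{Main results}

We first define the estimators.

\begin{definition}
For $t\in\cS$ and $b>0$, let
\[
K_{t,b}(x)=\frac{\Gamma(1/b+d+1)}{\prod_{i=0}^d\Gamma(t_i/b+1)}\prod_{i=0}^dx_i^{t_i/b},
\qquad \hat f_b(t)=\frac1n\sum_{k=1}^nK_{t,b}(X_k).
\]
A local bandwidth is a measurable function $\hat b=\hat b(t;X_1,\dots,X_n)$ with values in
$(0,1)$. It defines the estimator $\hat f_{\hat b}:t\mapsto\hat f_{\hat b(t)}(t)$. We put
\[
r_n^*(\beta,L)=\inf_{\hat b}R_n(\hat f_{\hat b},\beta,L).
\]
\end{definition}

For $d=1$ and a constant bandwidth, this is Chen's estimator. Number the coordinates of $t$ so
that $t_0\ge t_1\ge\dots\ge t_d$, and set
\[
\ell_i(b)=\sqrt{t_ib}+b,\qquad v(b)=\prod_{i=1}^d\ell_i(b),\qquad
\mu(b)=\begin{cases}b+\ell_1(b)^\beta&\text{if }\beta<2,\\ b&\text{if }\beta\ge2.\end{cases}
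\]
Up to constants, $\mu(b)$ bounds the bias at $t$ and $1/(nv(b))$ bounds the variance. Let
$\delta=\delta_n(t)\in(0,1)$ be the solution of
\[
n\,v(\delta)\,\mu(\delta)^2=1 .
\]
Finally, with $\gamma=\min(\beta,2)$, define for $q>0$
\begin{equation}\label{eq:Psi}
\Psi_n(q)=n^{-\frac{q\gamma}{2\gamma+d}}+n^{-\frac{q\gamma+2d-2}{2\gamma+2d-1}}
+n^{-\frac{q+d}{d+2}}+\mathbf 1_{\{q=4+2d/\gamma\}}\frac{(\log n)^{d'}}{n^2},
\end{equation}
where $d'=d-1$ if $\beta<2$ and $d'=d$ if $\beta\ge2$. The first three terms come from the
interior, the edges and the vertices of $\cS$, in that order.

Our first result concerns the deterministic bandwidth $\delta_n$.

\begin{theorem}\label{th:1}
For all $\beta,L>0$ and $1\le p<\infty$, we have
$R_n(\hat f_{\delta_n},\beta,L)^p=O(\Psi_n(p))$. In particular,
\[
\limsup_{n\to\infty}\frac{R_n(\hat f_{\delta_n},\beta,L)}{r_n(\beta,L)}<\infty
\]
if $\beta\le2$ and $p<4+2d/\beta$. For $d=1$, this also holds if $\beta<2$ and
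$p(\beta-1)\le2\beta+1$.
\end{theorem}

Let $Z$ be a centered stationary Gaussian process with correlation function
$\cosh(s/2)^{-d/2}$, and let
\[
\pi_T=P(Z\le0\on[0,T]),\qquad\theta=\theta_d=-\lim_{T\to\infty}T^{-1}\log\pi_T .
\]
By Lemma~1.1 of Dembo and Mukherjee (2015), where $\theta_d$ is denoted $b_{d/2-1}$, the process
$Z$ has smooth paths, the limit exists, $0<\theta_d\le d/4$, and $\theta_d/d$ is nonincreasing
in $d$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$.

\begin{theorem}\label{th:2}
For all $d\ge1$, $\beta,L>0$ and $1\le p<\infty$,
\[
r_n^*(\beta,L)^p\asymp\varphi_n(\beta)^p+\Psi_n(p+4\theta/d).
\]
\end{theorem}

This determines exactly when the minimax rate can be reached.

\begin{theorem}\label{th:3}
Consider the inequalities
\begin{align}
p\,d^2(\beta-2)&\le8\theta\,(2\beta+d),\tag{I}\\
p\,d(d-1)\beta&\le\big(2d(d-1)+4\beta\theta\big)(2\beta+d),\tag{E}\\
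p\,d^2(\beta-1)&\le(d^2+4\theta)(2\beta+d).\tag{V}
\end{align}
Suppose that all three hold, and that {\rm(I)} and {\rm(V)} are not both equalities. Then there
are local bandwidths $\hat b_n$ such that
\[
\limsup_{n\to\infty}\frac{R_n(\hat f_{\hat b_n},\beta,L)}{r_n(\beta,L)}<\infty .
\]
In every other case, this ratio tends to infinity for all sequences of local bandwidths.
\end{theorem}

\begin{remark}
The real Gaussian power series has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability of
order $\epsilon^{3/8}$ (FitzGerald, Tribe and Zaboronski, 2022; see also Poplavskyi and Schehr,
2018). After the change of variable $x=\tanh(s/2)$, this says that $\theta_2=3/16$. For $d=2$,
the minimax region is therefore
\[
4p(\beta-2)\le3(\beta+1),\qquad4p\beta\le(3\beta+16)(\beta+1),\qquad8p(\beta-1)\le19(\beta+1),
\]
with the single point $(\beta,p)=(32/13,45/8)$ removed.
\end{remark}

\begin{remark}
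For beta kernels, {\rm(E)} always holds and the other two conditions read
\[
p(\beta-2)\le8\theta_1(2\beta+1),\qquad p(\beta-1)\le(1+4\theta_1)(2\beta+1).
\]
Since $\theta_1\ge\theta_2/2=3/32$, the minimax rate is attained for all $\beta$ if $p\le3/2$, for
$\beta\le19/2$ if $p=2$, for $\beta\le2$ if $p\le55/8$, and for all $p$ if $\beta\le1$.
Numerically, $\theta_1\approx0.12$ (Majumdar, Sire, Bray and Cornell, 1996).
\end{remark}

The shift from $p$ to $p+4\theta/d$ has a simple explanation. The curve $b\mapsto\hat f_b(t)$
starts from $0$, so some bandwidth gives no error at $t$ unless the whole curve stays below
$f(t)$. If the best deterministic error at $t$ is $\eps$ and the bias is negative, this has
probability about $\eps^{4\theta/d}$, and the error is then still of order $\eps$. The edges
matter, even for small $\beta$, because the kernel is very elongated there and a single bandwidth
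cannot suit all directions.

The bandwidth used for Theorem~\ref{th:2} is given by \eqref{eq:rule}. It depends on
$(\beta,L,p)$ only through a pilot estimator, so it is adaptive whenever the pilot is. The pilot
is itself minimax. Theorems~\ref{th:2} and~\ref{th:3} thus describe what bandwidth selection can
achieve with these kernels, while Theorem~\ref{th:1} needs no pilot.

\section{Proofs}

Throughout, $n$ is large, and $c,C$ are positive constants that may vary but do not depend on
$n$, $t$ or $f$. The Taylor polynomial of $f\in\Sigma(\beta,L)$ at any point has bounded norm in
$L^1(\cS)$. Hence $f$ and its derivatives up to order $m$ are uniformly bounded, and
$\Sigma(\beta,L)\subset\Sigma(\beta',C)$ for $\beta'<\beta$. A permutation of the coordinates
changes $L$ by at most a constant factor. We may therefore restrict all integrals in $t$ to
$t_0\ge\dots\ge t_d>0$. For $x\ge1$, we often use
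\begin{equation}\label{eq:scal}
x^{1/2}\ell_i(b)\le\ell_i(xb)\le x\,\ell_i(b),\qquad x^{d/2}v(b)\le v(xb)\le x^dv(b).
\end{equation}
The dependence on $t$ is omitted in the following notation:
\[
a=f(t),\quad\bar a=\min(a,1),\quad F(b)=E\hat f_b(t),\quad\eps=\mu(\delta),\quad
G(b)=\prod_{i=1}^d\big(1+\sqrt{b/t_i}\big).
\]
Note that $\bar a\le a\le C\bar a$ and $\delta\le n^{-1/(d+2)}$. Let $\bar\beta=\min(\beta,4)$ and
$\omega=(1-2/\bar\beta)_+\in[0,1/2]$. We write the kernel as
\begin{equation}\label{eq:KH}
K_{t,b}(x)=K_{t,b}(t)\,e^{-H(x)/b},\qquad H(x)=\sum_{i=0}^dt_i\log(t_i/x_i)\ge0,
\end{equation}
and we denote by $V(z)$ the volume of $\{x\in\cS:H(x)\le z\}$.

\subsection{Proof of Theorem \ref{th:1}}

We use two lemmas, proved in Subsections~\ref{ss:L1} and~\ref{ss:L2}. The first describes the
kernel and the bias. The second integrates the pointwise error.

\begin{lemma}\label{le:1}
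\begin{enumerate}[i)]
\item If $H(x)\le z$, then $|x_i-t_i|\le2\ell_i(z)$ for all $i$, so that $V(z)\le Cv(z)$. For
$z\le1$, the set $\{H\le z\}$ contains the box $\prod_{i=1}^d[t_i,t_i+c\,\ell_i(z)]$, and
$V(z)\asymp v(z)\asymp1/K_{t,z}(t)$.
\item For $z\le t_d$, we have $V(z)=c_tz^{d/2}\big(1+O(\sqrt{z/t_d})\big)$, where $c_t$ does not
depend on $z$ and $c_tz^{d/2}\asymp v(z)$.
\item For $f\in\Sigma(\beta,L)$ and $b\le1$, we have $|F(b)-a|\le C\mu(b)$. If $a>0$, we also have
$F(b)\ge a-C\bar a^{\omega}\mu(b)$.
\end{enumerate}
All these estimates are uniform in $t$, $z$ and $b$.
\end{lemma}

\begin{lemma}\label{le:2}
For every fixed $q>0$, we have $\int\eps^qG(\delta)\,dt\le C\Psi_n(q)$.
\end{lemma}

By Lemma~\ref{le:1}, the variable $K_{t,\delta}(X_1)$ and its second moment are both at most
$C/v(\delta)$. Moreover $nv(\delta)=\eps^{-2}\ge c$. For $p\ge2$, Rosenthal's inequality gives
\[
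E|\hat f_\delta(t)-F(\delta)|^p\le C\big(\eps^p+\eps^{2p-2}\big)\le C\eps^p,
\]
and the final bound extends to $p<2$ by Jensen's inequality. The bias is at most $C\eps$. As
$G\ge1$, Lemma~\ref{le:2} gives the first assertion.

Let $\beta\le2$. The first term of $\Psi_n(p)$ is $\varphi_n(\beta)^p$. The second is
$O(\varphi_n(\beta)^p)$ if $d=1$ or $p\le4+2d/\beta$. The third is $O(\varphi_n(\beta)^p)$ if
$p(\beta-1)\le2\beta+d$, which follows from $p\le4+2d/\beta$. In the cases listed, the last term
is zero or equal to the first. This completes the proof.

\subsection{Proofs of Theorems \ref{th:2} and \ref{th:3}}

From now on, except in Subsection~\ref{ss:L2}, $q=p+4\theta/d$. Define
\[
D(t)=\Big(f(t)-\sup_{0<b<1}\hat f_b(t)\Big)_+ .
\]
The map $b\mapsto\hat f_b(t)$ is continuous. If $t$ is not an observation, it tends to $0$ as
$b\to0$, by \eqref{eq:KH} and Lemma~\ref{le:1}. Hence, for almost every $t$,
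\begin{equation}\label{eq:D}
\inf_{0<b<1}|\hat f_b(t)-f(t)|=D(t).
\end{equation}
Take a pilot $\tilde f$ with $R_n(\tilde f,\beta,L)\le C\varphi_n(\beta)$. Let $\hat b_n(t)$ be the
first $b$, in a fixed enumeration of the rationals of $(0,1)$, such that
\begin{equation}\label{eq:rule}
|\hat f_b(t)-\tilde f(t)|\le\inf_{0<b'<1}|\hat f_{b'}(t)-\tilde f(t)|+1/n .
\end{equation}
Then $|\hat f_{\hat b_n}-f|\le D+2|\tilde f-f|+1/n$ almost everywhere. Together with \eqref{eq:D}
and $r_n^*\ge r_n$, this gives
\begin{equation}\label{eq:red}
r_n^*(\beta,L)^p\asymp\varphi_n(\beta)^p+\sup_{f\in\Sigma(\beta,L)}\int E\,D(t)^p\,dt .
\end{equation}
The next two lemmas, proved in Subsection~\ref{ss:L34}, bound $D(t)$ from above and from below.

\begin{lemma}\label{le:3}
Let $f\in\Sigma(\beta,L)$ and $a>0$. Define $b_*\in(0,\delta]$ by
$nv(b_*)\mu(b_*)^2=\bar a^{1-2\omega}$, and put $\eps_*=\bar a^\omega\mu(b_*)$. Then
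\[
E\,D(t)^p\le C\,G(b_*)\,\bar a^{\,p}\min\{1,(\eps_*/\bar a)^q\}.
\]
\end{lemma}

\begin{lemma}\label{le:4}
There is a constant $R=R(d,\beta,L)\ge1$ with the following property. Fix $\eta>0$. Let
$f\in\Sigma(\beta,L)$, $a\ge1/2$, $0<b_1\le t_d/R$ and $\eps_1=(nv(b_1))^{-1/2}$. Suppose that
$n^{-1/2+\eta}\le\eps_1\le n^{-\eta}$ and that
\[
F(b)\le a\quad\text{for }0<b<1,\qquad F(b)\le a-R\eps_1\quad\text{for }b_1\le b<1 .
\]
Then $E\,D(t)^p\ge c\,\eps_1^q$ for $n\ge n_0(\eta,d,\beta,L)$.
\end{lemma}

\noindent\emph{Upper bound in Theorem \ref{th:2}.}
We have $D(t)=0$ if $a=0$, so let $a>0$. Put $x=b_*/\delta$ and $y=\mu(b_*)/\mu(\delta)$. By
\eqref{eq:scal}, $y\le x^{\gamma/2}$ and $\bar a^{1-2\omega}\ge x^dy^2\ge y^{2+2d/\gamma}$.
Therefore
\[
\eps_*\le\bar a^{\zeta}\eps,\qquad\text{where }\zeta=\omega+\frac{(1-2\omega)\gamma}{2\gamma+2d}.
\]
There are three cases.
\begin{enumerate}[{\bfseries a.}]
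\item Suppose that $q\zeta\ge4\theta/d$. Lemma~\ref{le:3} gives $E\,D(t)^p\le CG(\delta)\eps^q$,
and Lemma~\ref{le:2} concludes. This case includes $\beta\ge4$, because then $\zeta=1/2$ and
$4\theta/d\le1\le p$. In the remaining cases we have $q<1/\zeta$.

\item Suppose that $q<1/\zeta$ and $\beta\le2$. Then $p<2+2d/\beta$. Since
$D\le|\hat f_{\delta_n}-f|$, Theorem~\ref{th:1} gives $\int E\,D^p\le C\varphi_n(\beta)^p$.

\item Suppose that $q<1/\zeta$ and $2<\beta<4$. Using $2/\beta=1-\omega$, we get
\[
\frac1\zeta=\frac{d+2}{1+\omega d}\le\min(d+2,\;4+2d/\beta).
\]
So $\lambda_1=2q/(d+4)$ and $\lambda_2=p\beta/(2\beta+d)$ are both smaller than $2$. Put
$n_*=nv(b_*)b_*^{-d/2}=nG(b_*)\prod_{i\ge1}\sqrt{t_i}$. The definition of $b_*$ gives
$(\eps_*/\bar a)^q=(n_*\bar a^{1+d/\beta})^{-\lambda_1}$. On $(0,1]$, the function
$y\mapsto y^p\min\{1,(n_*y^{1+d/\beta})^{-\lambda_1}\}$ is piecewise a power. It is maximal at
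$y=1$ or, if $n_*\ge1$, possibly at $y=n_*^{-\beta/(\beta+d)}$. It is thus at most
$n_*^{-\lambda_1}+n_*^{-\lambda_2}$. Since $1\le G(b_*)\le2^d\prod_{i\ge1}t_i^{-1/2}$,
Lemma~\ref{le:3} gives
\[
E\,D(t)^p\le C\sum_{j=1}^2n^{-\lambda_j}\prod_{i=1}^dt_i^{-\max(\lambda_j,1)/2}.
\]
The integral is at most $C(n^{-\lambda_1}+n^{-\lambda_2})\le C(\Psi_n(q)+\varphi_n(\beta)^p)$.
\end{enumerate}

\noindent\emph{Lower bound in Theorem \ref{th:2}.}
We use two auxiliary densities. Both belong to $\Sigma(\beta,L)$ and are at least $1/2$ if the
constant $\eta_0>0$ below is small.

Let $f_1$ be proportional to $1-\eta_0x_d$. The $i$th coordinate has mean
$(t_i+b)/(1+(d+1)b)$ under $K_{t,b}$. Hence $F(b)\le a-c_1b$ for all $b<1$ when $t_1\le1/(2d+2)$.
Define $b_1$ by $c_1b_1=R(nv(b_1))^{-1/2}$. Then $\eps_1\asymp b_1$ and
$cn^{-2/(d+4)}\le b_1\le C_1n^{-1/(d+2)}$. If $t_d\ge u_n:=RC_1n^{-1/(d+2)}$, Lemma~\ref{le:4}
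applies, and $\eps_1\asymp(n\prod_{i\ge1}\sqrt{t_i})^{-2/(d+4)}$. Thus
\begin{equation}\label{eq:low1}
\int E\,D^p\ge c\,n^{-\frac{2q}{d+4}}\Big(\int_{u_n}^{1/(2d+2)}u^{-\frac q{d+4}}du\Big)^d
\asymp n^{-\frac{2q}{d+4}}+n^{-\frac{q+d}{d+2}}+\mathbf 1_{\{q=d+4\}}\frac{(\log n)^d}{n^2}.
\end{equation}

The second density is needed only for $\beta<2$ and $d\ge2$. Let $\chi:\mathbb R\to[0,1]$ be
smooth and $1$-periodic, with $\chi=0$ on $[0,1/3]$ and $\chi=1$ on $[1/2,5/6]$. Let $f_2$ be
proportional to $1-\eta_0h^\beta\chi(x_1/h)$, where $h=C_2n^{-1/(2\beta+2d-1)}$. Put $b_1=C_3h^2$
and consider the points $t$ such that
\[
1/4\le t_1\le1/3,\qquad\chi(t_1/h)=0,\qquad Rb_1\le t_d\le\dots\le t_2\le2Rb_1 .
\]
They form a set of volume at least $ch^{2d-2}$. As $f_2$ is maximal at these points, $F(b)\le a$
for all $b$.

Under $K_{t,b}$, the coordinate $x_1$ has a log-concave beta density with variance at least $cb$.
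This density is at most $Cb^{-1/2}$, and so is its total variation. Hence $\chi(x_1/h)=1$ has
probability at least $1/3-Chb^{-1/2}$. Fix $C_3$ so that this is at least $1/4$ for $b\ge b_1$.
Then $F(b)\le a-ch^\beta$ for these $b$. On the other hand,
\[
\eps_1\asymp(nh^{2d-1})^{-1/2}=C_2^{-(2\beta+2d-1)/2}h^\beta ,
\]
with constants that do not depend on $C_2$. For large $C_2$, Lemma~\ref{le:4} applies and gives
\begin{equation}\label{eq:low2}
\int E\,D^p\ge c\,h^{q\beta+2d-2}\asymp n^{-\frac{q\beta+2d-2}{2\beta+2d-1}} .
\end{equation}

If $\beta<2$, the first and last terms of $\Psi_n(q)$ are $O(\varphi_n(\beta)^p)$ because $q>p$.
So is the second term when $d=1$. The remaining terms are covered by \eqref{eq:low1} and
\eqref{eq:low2}. If $\beta\ge2$, the second exponent in \eqref{eq:Psi} is
\[
\frac{2q+2d-2}{2d+3}=\frac{2q+(2d-2)(q+d)}{(d+4)+(2d-2)(d+2)} .
\]
It lies between the first and the third, so \eqref{eq:low1} suffices. By \eqref{eq:red},
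Theorem~\ref{th:2} is proved.

\medskip
\noindent\emph{Proof of Theorem \ref{th:3}.}
The ratio $\Psi_n(q)/\varphi_n(\beta)^p$ either is bounded or tends to infinity. The third term
of $\Psi_n(q)$ is $O(\varphi_n(\beta)^p)$ if and only if (V) holds.

If $\beta<2$, then (I) is strict. The only other term that matters is the second, and it gives (E).

If $\beta\ge2$, the first term gives (I) and the second can be ignored. Moreover (V) implies (E),
because $\beta/(\beta-1)\le2\le\beta$. The last term appears only for $q=d+4$, that is, when the
first and third exponents coincide, and they are then equal to $2$. It therefore excludes
exactly the case where (I) and (V) are both equalities.

\subsection{Proof of Lemma \ref{le:1}}\label{ss:L1}

\emph{Proof of i).}
Write $H=\sum_{i=0}^dH_i$, where $H_i=\int_{t_i}^{x_i}(y-t_i)y^{-1}dy$, and let $y_i=|x_i-t_i|$.
We have $H_i\ge y_i^2/(2(t_i+y_i))$, so $H\le z$ implies $y_i\le2\ell_i(z)$.

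Let $z\le1$ and let $x$ lie in the box, with $c$ small. For $i\ge1$, the bound
$\ell_i(z)^2\le2z(t_i+\ell_i(z))$ gives $H_i\le y_i^2/(t_i+y_i)\le2cz$. Since $t_0\ge1/(d+1)$, we
also have $y_0\le2dc\sqrt z\le t_0/2$ and $H_0\le y_0^2/t_0$. Hence $x\in\cS$ and $H(x)\le z$.
This proves $V(z)\asymp v(z)$. Finally, by \eqref{eq:scal},
\[
1/K_{t,z}(t)=\int_\cS e^{-H/z}=\int_0^\infty V(zy)e^{-y}dy\asymp v(z).
\]

\noindent\emph{Proof of ii).}
Let $Q(x)=\sum_{i=0}^d(x_i-t_i)^2/(2t_i)$. The ellipsoid $\{Q\le z\}$ has volume $c_tz^{d/2}$ for
some $c_t$. Put $y=4\sqrt{z/t_d}$ and suppose that $y\le1/2$. If $H(x)\le z$ or $Q(x)\le z$, then
$|x_i-t_i|\le yt_i$ for all $i$, and so $Q/(1+y)\le H\le Q/(1-y)$. Therefore
\[
\{Q\le(1-y)z\}\subset\{H\le z\}\subset\{Q\le(1+y)z\},
\]
which gives the expansion. Letting $z\to0$ in i) shows that $c_t\asymp\prod_{i\ge1}\sqrt{t_i}$.
Thus $c_tz^{d/2}\asymp v(z)$ for $z\le t_d$, and the case $y>1/2$ follows from $V\le Cv$.

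\medskip
\noindent\emph{Proof of iii).}
We have $F(b)=Ef(\xi)$, where $\xi$ has density $K_{t,b}$. The moments of the Dirichlet law give
$|E\xi_i-t_i|\le Cb$ and $\operatorname{Var}\xi_i\le b(t_i+b)$, so that
$E|\xi-t|^2\le C\ell_1(b)^2$. Taylor's formula and Jensen's inequality give
$|F(b)-a|\le C\mu(b)$. For $\beta\le2$, this also proves the second assertion.

Let $\beta>2$. Uniformly in $t$, the moments of $\xi-t$ of orders one and two are of the form
$c(t)b+O(b^2)$, and those of orders three and four are $O(b^2)$. Hence
$F(b)=a+\lambda b+O(b^{\bar\beta/2})$ for some number $\lambda=\lambda(f,t)$. Since $F\ge0$ at
$b=\bar a^{2/\bar\beta}$, we get $\lambda\ge-C\bar a^\omega$. For $b\le\bar a^{2/\bar\beta}$, the
assertion follows from $b^{\bar\beta/2}\le\bar a^\omega b$. For larger $b$, it follows from
$F\ge0$ and $a\le C\bar a^\omega b$.

\subsection{Proof of Lemma \ref{le:2}}\label{ss:L2}

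Let $b\le\tau_d\le\dots\le\tau_1\le1$ be powers of $2$. Consider the cell of points $t$ such that
$\delta\in(b/2,b]$ and $\max(t_i,b)\in(\tau_i/2,\tau_i]$ for $i\ge1$. On this cell,
$\ell_i(\delta)\asymp\sqrt{\tau_ib}$ and $\eps\asymp y:=\max\{b,(\tau_1b)^{\gamma/2}\}$. A
nonempty cell therefore satisfies
\begin{equation}\label{eq:cell}
n^2b^dy^4\,\tau_1\cdots\tau_d\asymp1 .
\end{equation}
Since $\int_0^{\tau_i}(1+\sqrt{b/u})\,du\le3\tau_i$, it contributes at most
$Cy^q\tau_1\cdots\tau_d\asymp n^{-2}y^{q-4}b^{-d}$ to the integral.

We use two counting facts. First, \eqref{eq:cell} determines $b$ from the $\tau_i$ up to a bounded
factor. Second, consider $j\le d$ powers of $2$ in an interval $[u,u']$, and let $x\ge1$. The
number of choices whose product is within a factor $x$ of $u^j$, or of $u'^j$, is at most
$C(1+\log x)^d$. Such multiplicities do not change the order of the geometric sums below, which is
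that of their extreme terms.

\begin{enumerate}[{\bfseries a.}]
\item Consider the cells with $y=b$. If $\gamma=2$, there are no others. Each contributes at most
$Cn^{-2}b^{q-d-4}$. Put $b_-=n^{-2/(d+4)}$ and $b_+=n^{-1/(d+2)}$. By \eqref{eq:cell},
\[
1\le\frac1{\tau_1\cdots\tau_d}\asymp\Big(\frac b{b_-}\Big)^{d+4},\qquad
1\le\frac{\tau_1\cdots\tau_d}{b^d}\asymp\Big(\frac{b_+}b\Big)^{2d+4}.
\]
If $q\ne d+4$, the sum is at most
$Cn^{-2}(b_-^{q-d-4}+b_+^{q-d-4})=C(n^{-2q/(d+4)}+n^{-(q+d)/(d+2)})$. If $q=d+4$, it is at most
$Cn^{-2}(\log n)^d$. Both bounds are $O(\Psi_n(q))$; for $\gamma<2$, we use
$\gamma/(2\gamma+d)<2/(d+4)$.

\item Consider the other cells, so that $\gamma<2$, and fix $\tau_1$. Now $b=y^{2/\gamma}/\tau_1$.
With $q_0=4+2d/\gamma$, each cell contributes at most $Cn^{-2}\tau_1^dy^{q-q_0}$. Put
$y_-=n^{-2/q_0}$ and $y_+=(\tau_1^{d-1}/n)^{\gamma/(2\gamma+2d-1)}$. By \eqref{eq:cell},
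\[
1\le\frac{\tau_1^{d-1}}{\tau_2\cdots\tau_d}\asymp\Big(\frac y{y_-}\Big)^{q_0},\qquad
1\le\frac{\tau_2\cdots\tau_d}{b^{d-1}}\asymp\Big(\frac{y_+}y\Big)^{q_0+2(d-1)/\gamma}.
\]
The sum over $b,\tau_2,\dots,\tau_d$ is at most $Cn^{-2}\tau_1^d$ times $y_-^{q-q_0}$,
$y_+^{q-q_0}$ or $(\log n)^{d-1}$, according as $q<q_0$, $q>q_0$ or $q=q_0$. Summing over
$\tau_1$ gives the first, second or last term of $\Psi_n(q)$, respectively.
\end{enumerate}

\subsection{Proofs of Lemmas \ref{le:3} and \ref{le:4}}\label{ss:L34}

By \eqref{eq:KH}, the curve $b\mapsto\hat f_b(t)$ depends on the sample only through the numbers
$H(X_k)$. This leads to the following one-dimensional setting.

Let $T\ge1$ be an integer, $A\ge1$ and $0<\alpha\le1$. Let $\nu$ and $\Lambda$ be continuous
nondecreasing functions on $[0,\infty)$ that vanish at $0$, and put $\nu_k=\nu(e^k)$. We assume
that, for integers $0\le j\le T$ and $k\ge j$,
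\begin{equation}\label{eq:A1}
A^{-1}\le\nu_0\le A,\qquad\nu_k\le Ae^{d(k-j)}\nu_j,\qquad
\nu_k\ge A^{-1}e^{(k-j)/2}\nu_j\ \text{ if }k\le T,
\end{equation}
and that
\begin{equation}\label{eq:A2}
\sup_{u\le e^k}|\Lambda(u)-\nu(u)|\le A\nu_ke^{-\alpha(T-k)}\ \text{ if }k\le T,\qquad
\Lambda(e^k)\le A\nu_Te^{A(k-T)}\ \text{ if }k>T.
\end{equation}
Let $\Pi$ be a Poisson counting process with mean function $\Lambda$, and let $W$ be a Brownian
motion. Define
\[
Y(s)=\frac1{\sqrt{\nu(e^s)}}\int_0^\infty e^{-ue^{-s}}d(\Pi-\Lambda)(u),\qquad
Z^\nu(s)=\frac1{\sqrt{\nu(e^s)}}\int_0^\infty e^{-ue^{-s}}dW(\nu(u)).
\]
For $\nu(u)=u^{d/2}$, the process $Z^\nu$ is stationary with covariance
$r(s)=\Gamma(d/2+1)(2\cosh(s/2))^{-d/2}$. We take it as our version of $Z$.

Below, $I$ is a compact interval with integer endpoints, the $I_j$ are its unit subintervals with
integer endpoints, and $g$ is continuous on $I$. We write $\|g\|=\sum_j\max_{I_j}|g|$. Two
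preliminary lemmas are proved in Subsection~\ref{ss:L56}.

\begin{lemma}\label{le:5}
There is $\kappa_0=\kappa_0(d)$ such that $P(Z\le g\on I)\le e^{\kappa_0\|g\|}\pi_{|I|}$ for all
$g$, and $P(Z\le g\on I)\ge e^{-\kappa_0}\pi_{|I|}$ if $\|g\|\le1$. Moreover,
$ce^{-\theta T}\le\pi_T\le e^{-\theta T}$ for all integers $T\ge1$.
\end{lemma}

\begin{lemma}\label{le:6}
Assume \eqref{eq:A1} and \eqref{eq:A2}.
\begin{enumerate}[i)]
\item Let $I=[0,T]$ and $\varpi,\kappa>0$. Suppose that
\begin{equation}\label{eq:B}
P(Z^\nu\le g\on I)\le\varpi e^{\kappa\|g\|}\quad\text{for all }g.
\end{equation}
Then $P(Y\le g\on I)\le C\varpi e^{\kappa\|g\|}$ for all $g$, where $C=C(A,\alpha,\kappa,d)$.
\item Let $\nu(u)=u^{d/2}$. There are an integer $k_0$ and $c>0$, depending only on
$(A,\alpha,d)$, such that $P(Y\le g\on I)\ge ce^{-\theta T}$ whenever $T>2k_0$, $I=[k_0,T-k_0]$
and $\|g\|\le1/2$.
\end{enumerate}
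\end{lemma}

\noindent\emph{Proof of Lemma \ref{le:3}.}
Put $N=n\bar av(b_*)=(\bar a/\eps_*)^2$. If $N\le1$, the bound $D(t)\le a$ suffices. Let $N>1$.
Define $b_0<b_*$ by $n\bar av(b_0)=1$, and let $T=\lfloor\log(b_*/b_0)\rfloor$. As
$N=v(b_*)/v(b_0)$, we have
\begin{equation}\label{eq:N}
e^{dT/2}\le N\le Ce^{dT/2}G(b_*).
\end{equation}
Since $2\theta/d\le1$, it is enough to prove that
\begin{equation}\label{eq:goal}
E\,D(t)^p\le C\eps_*^pe^{-\theta T}.
\end{equation}

Replace the number of observations by an independent Poisson variable with mean $n$, keeping the
factor $1/n$ in $\hat f_b$. With probability at least $1/2$ this variable is at most $n$, and then
$D(t)$ can only increase. So we may assume that the sample is a Poisson process with intensity
$nf$. If $\Xi$ is the centered sum of a nonnegative function over its points, the exponential
formula gives
\begin{equation}\label{eq:lap}
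\log Ee^{-\Xi}\le\tfrac12\operatorname{Var}\Xi .
\end{equation}
Also, $\operatorname{Var}\hat f_{b_*}(t)\le CF(b_*)/(nv(b_*))$. If $F(b_*)\ge2a$, Chernoff's bound
and \eqref{eq:lap} give
\[
E\,D(t)^p\le a^pP\big(\hat f_{b_*}(t)\le F(b_*)/2\big)\le C\eps_*^pN^{p/2}e^{-cN},
\]
and \eqref{eq:goal} follows from \eqref{eq:N}. We assume from now on that $F(b_*)<2a$.

\begin{enumerate}[{\bfseries a.}]
\item \emph{Reduction to a probability.}
Let $\psi=K_{t,b_*}/(n\eps_*)$, and let $\Xi=(\hat f_{b_*}(t)-F(b_*))/\eps_*$ be the centered sum
of $\psi$. We have $\|\psi\|_\infty\le CN^{-1/2}$ and $\operatorname{Var}\Xi\le C$. By
Lemma~\ref{le:1}~iii), $D(t)\le\eps_*(C-\Xi)_+$. Hence
\[
D(t)^p\le C\eps_*^p(1+e^{-\Xi})\mathbf 1_{\{D(t)>0\}}.
\]
By \eqref{eq:lap}, $Ee^{-\Xi}\le C$. The change of measure with density $e^{-\Xi}/Ee^{-\Xi}$ turns
the intensity $nf$ into $nfe^{-\psi}$. It thus suffices to show that
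$P(D(t)>0)\le Ce^{-\theta T}$ under each of these two intensities. We may assume that $T\ge2$.

\item \emph{Verification of \eqref{eq:A1} and \eqref{eq:A2}.}
On the box of Lemma~\ref{le:1} with $z=b_*$, the average of $f$ is at most $CF(b_*)\le Ca$. The
inequality $\eps_*\le\bar a$ gives $\ell_1(b_*)^{\bar\beta}\le Ca$. Consider the Taylor polynomial
of $f$ at $t$, of the largest degree strictly below $\bar\beta$. Its absolute value also has
average at most $Ca$ on the box. So its coefficients in the variables $(x_i-t_i)/\ell_i(b_*)$ are
$O(a)$. Consequently, for all $x\in\cS$,
\[
|f(x)-a|\le Ca\big(\rho^{\min(\beta,1)}+\rho^4\big),\qquad
\rho=\max_{i\ge1}\frac{|x_i-t_i|}{\ell_i(b_*)} .
\]
On $\{H\le z\}$ we have $\rho\le2\max(\sqrt{z/b_*},z/b_*)$. Let $\Pi(u)$ count the points with
$H\le b_0u$, let $\Lambda$ be its mean, and let $\nu(u)=naV(b_0u)$. Then \eqref{eq:A1} follows
from Lemma~\ref{le:1}~i) and \eqref{eq:scal}. The last display and
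$\|\psi\|_\infty\le Ce^{-T/4}$ give \eqref{eq:A2} for both intensities, with
$\alpha=\min(\beta,1)/4$ and a constant $A$.

\item \emph{Verification of \eqref{eq:B}.}
Near the boundary $Z^\nu$ is far from stationary, but it can still be compared with $Z$. Put
\[
M(\lambda)=\int_\cS e^{-\lambda H}
=\frac{\prod_{i=0}^dt_i^{-\lambda t_i}\Gamma(\lambda t_i+1)}{\Gamma(\lambda+d+1)} .
\]
The elementary bounds $1/z-1/(2z^2)\le(\log\Gamma)''(z+1)\le1/(z+1/2)$, valid for $z>0$, give
\[
(\log M)''(\lambda)\ge\frac1\lambda-\frac{d+1}{2\lambda^2}-\frac1{\lambda+d+1/2}
\ge\frac d{2\lambda^2}\Big(1-\frac{\lambda_0}\lambda\Big)\ge\frac d{2(\lambda+\lambda_0)^2}
\]
for $\lambda\ge2\lambda_0$, where $\lambda_0=2(d+1/2)^2/d$. Thus
$(\lambda+\lambda_0)^{d/2}M(\lambda)$ is log-convex on $[2\lambda_0,\infty)$, for every $t$.

Let $s,s'\in[0,T]$, $b=b_0e^s$ and $b'=b_0e^{s'}$. For large $n$ we have
$b,b'\le\delta\le1/\lambda_0$. By log-convexity, the correlation of $Z^\nu(s)$ and $Z^\nu(s')$
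satisfies
\[
\frac{M(1/b+1/b')}{\sqrt{M(2/b)M(2/b')}}\le\cosh\Big(\frac{\tilde s-\tilde s'}2\Big)^{-d/2},
\qquad\text{where }\tilde s=s-\log(1+\lambda_0b/2).
\]
The map $s\mapsto\tilde s$ is increasing, and $s-1\le\tilde s\le s$. The variance of $Z^\nu(s)$ is
$M(2/b)/V(b)\asymp1$. By the inequality of Slepian (1962),
\[
P(Z^\nu\le g\on[0,T])\le P(Z\le\tilde g\on[0,T-1])
\]
for a function $\tilde g$ with $\|\tilde g\|\le C\|g\|$. Lemma~\ref{le:5} then gives \eqref{eq:B}
with $\varpi=Ce^{-\theta T}$ and a constant $\kappa$.

\item \emph{Conclusion.}
For $b=b_0e^s$ with $s\in[0,T]$, we have
\begin{equation}\label{eq:link}
\hat f_b(t)-E\hat f_b(t)=\frac{K_{t,b}(t)\sqrt{\nu(e^s)}}n\,Y(s),\qquad
\frac{K_{t,b}(t)\sqrt{\nu(e^s)}}n\asymp\frac a{\sqrt{\nu(e^s)}} .
\end{equation}
Under both intensities, $E\hat f_b(t)\ge e^{-\|\psi\|_\infty}F(b)\ge a-C\eps_*$. So $D(t)>0$
implies that $Y(s)\le C\sqrt{\nu(e^s)/N}\le Ce^{-(T-s)/4}$ on $[0,T]$. This barrier has bounded
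norm, and Lemma~\ref{le:6}~i) completes the proof.
\end{enumerate}

\noindent\emph{Proof of Lemma \ref{le:4}.}
We first work with a Poisson sample of intensity $n'f$, where $n'=n+n^{(1+\eta)/2}$, and with the
factor $1/n'$ in $\hat f_b$. Define $b_0$ by $n'ac_tb_0^{d/2}=1$. Let $\Pi(u)$ count the points
with $H\le b_0u$, let $\Lambda$ be its mean, and let $\nu(u)=u^{d/2}$.

On $\{H\le z\}$ with $z\le1$, we have $|f-a|\le Cz^{\min(\beta,1)/2}$. By Lemma~\ref{le:1}~i) and
ii), conditions \eqref{eq:A1} and \eqref{eq:A2} hold for every $T$ such that $b_0e^T\le t_d$, with
$A$ and $\alpha$ depending only on $(d,\beta,L)$. This fixes $k_0$. We take
$T=k_0+\lceil\log(b_1/b_0)\rceil$, which is allowed if $R\ge e^{k_0+1}$. Then
$e^{dT/2}\asymp\eps_1^{-2}$, so $T>2k_0$ for large $n$. We consider three ranges of bandwidths.

\begin{enumerate}[{\bfseries a.}]
\item Let $b_0e^{k_0}\le b\le b_1$. Apply Lemma~\ref{le:6}~ii) to $g(s)=-ce^{-d(T-s)/4}$, with
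$c$ small. Formula \eqref{eq:link} holds with $n'$ in place of $n$, and $F(b)\le a$. Hence, with
probability at least $c\eps_1^{4\theta/d}$, we have $\hat f_b(t)\le a-c\eps_1$ on this whole range.

\item Let $b_1\le b<1$, and write $\bar\Pi=\Pi-\Lambda$. If $b\in[b',2b']$, integration by parts
gives
\[
|\hat f_b(t)-F(b)|\le\frac C{nv(b')}\int_0^\infty|\bar\Pi(b'y/b_0)|\,e^{-y/2}dy .
\]
Since $E|\bar\Pi(z/b_0)|\le C\sqrt{nv(z)}$, the right side has mean at most $C(nv(b'))^{-1/2}$.
Summing over $b'=2^jb_1<1$, we get $E\sup_{b_1\le b<1}|\hat f_b(t)-F(b)|\le C_4\eps_1$. Take
$R\ge2C_4+1$. With probability at least $1/2$, we have $\hat f_b(t)\le a-\eps_1$ on this whole
range.

\item Let $b=b_0e^s$ with $s\le k_0$. Then
\[
\hat f_b(t)\le Ce^{-ds/2}\int e^{-ue^{-s}}d\Pi(u)\le C\int u^{-d-1}d\Pi(u).
\]
We have $\Lambda(u)\le Cu^d$ for $u\ge1$. So, for a large constant $u_0$, the points $u>u_0$
contribute at most $1/4$ with probability at least $1/2$. Independently, $\Pi(u_0)=0$ with
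probability at least $c$. With probability at least $c$, we thus have $\hat f_b(t)\le a/2$ on this
whole range.
\end{enumerate}

In each range, the event that $\hat f_b(t)\le a-c\eps_1$ for all $b$ is decreasing in the set of
points. Decreasing events of a Poisson process are positively correlated (Last and Penrose, 2017,
Theorem~20.4). Hence $\sup_b\hat f_b(t)\le a-c\eps_1$ with probability at least
$c\eps_1^{4\theta/d}$.

The Poisson sample has fewer than $n$ points with probability at most $\exp(-n^\eta/4)$.
Otherwise, the estimator built on its first $n$ points is at most $n'/n=1+o(\eps_1)$ times the
Poisson one. For the original sample we obtain $P(D(t)\ge c\eps_1)\ge c\eps_1^{4\theta/d}$, which
proves the lemma.

\subsection{Proofs of Lemmas \ref{le:5} and \ref{le:6}}\label{ss:L56}

\emph{Step 1: moving the barrier.}
For $y\in\mathbb R^{|I|}$, let $\cA(y)=\{Z\le y_j\on I_j\text{ for all }j\}$ and
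$\Phi(y)=\log P(\cA(y))$. Since $r>0$, the Cameron--Martin theorem shows that $\Phi$ is finite. It
is nondecreasing, and it is concave because Gaussian measures are log-concave (Pr\'ekopa, 1973).
We also use the fact that conditioning a Gaussian vector on a convex set does not increase the
variance of a linear form (Brascamp and Lieb, 1976). Both facts extend to $\cA(y)$ by imposing the
constraints at an increasing sequence of finite sets of times.

We claim that, with $\mathbf e_j$ the $j$th basis vector,
\begin{equation}\label{eq:step}
\Phi(y)-\Phi(y-\mathbf e_j)\le\kappa_0\qquad\text{whenever }y_j\ge-1 .
\end{equation}
Write $\cA=\cA(y)$ and $\bar Z(s)=E(Z(s)\mid\cA)$, and fix $s_0\in I_j$. We have
$|(\log r)'|\le d/4$. So, for $s\in I_j$, the variable $U=Z(s)-e^{-d/4}Z(s_0)$ has nonnegative
covariance with every $Z(s')$. Hence $P(\cA\mid U)$ is nonincreasing in $U$, and
$E(U\mid\cA)\le0$. In other words,
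\[
\bar Z\le e^{-d/4}\bar Z(s_0)\on I_j .
\]
The variance inequality, applied to $Z(s_0)$ and to the derivatives $Z'(s)$, gives
\[
E\Big(\max_{I_j}|Z-\bar Z|\;\Big|\;\cA\Big)\le\sqrt{r(0)}+\sqrt{-r''(0)}=:C_5 .
\]
Let $C_6=e^{d/4}(2C_5+2)$. If $\bar Z(s_0)\le-C_6$, then $Z\le-2\le y_j-1$ on $I_j$ with
conditional probability at least $1/2$, and \eqref{eq:step} holds. Otherwise, let
$\lambda=1/r(1)$. The function $\lambda r(\cdot-s_0)$ is nonnegative, and it is at least $1$ on
$I_j$. The Cameron--Martin formula and Jensen's inequality give
\[
P(\cA(y-\mathbf e_j))\ge E\big(\mathbf 1_{\cA}\,e^{\lambda Z(s_0)-\lambda^2r(0)/2}\big)
\ge P(\cA)\,e^{-\lambda C_6-\lambda^2r(0)/2}.
\]
This proves \eqref{eq:step}. By concavity, $\Phi$ is $\kappa_0$-Lipschitz in each coordinate on
$[-1,\infty)^{|I|}$. Taking $y_j=\pm\max_{I_j}|g|$ gives the first two inequalities of
Lemma~\ref{le:5}.

\medskip
\noindent\emph{Step 2: decomposition into shells.}
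Let $J_0=(0,1]$ and $J_k=(e^{k-1},e^k]$ for $k\ge1$. For a function $X$, let
$\osc_kX=\sup_{u\in J_k}|X(u)-X(\inf J_k)|$. Put $\sigma_k=\sqrt{\nu_k}$ for $k\le T$, and
$\sigma_k=\sqrt{\nu_T}\,e^{(A+d)(k-T)}$ for $k>T$. Integration by parts and \eqref{eq:A1} give, for
$s\in[0,T]$,
\begin{equation}\label{eq:env}
\frac1{\sqrt{\nu(e^s)}}\Big|\int_{J_k}e^{-ue^{-s}}dX(u)\Big|
\le\frac{\exp(-e^{-s}\inf J_k)}{\sqrt{\nu(e^s)}}\osc_kX\le\frac{\osc_kX}{\sigma_k}\,w_k(s),
\end{equation}
where $w_k(s)=Ce^{-|s-k|/4}$. On any $I\subset[0,T]$, we have
$\|w_k\|\le Ce^{-\operatorname{dist}(k,I)/4}$.

Let $Z_k$ be the contribution of $J_k$ to $Z^\nu$, and let $S_k=\osc_k(W\circ\nu)/\sigma_k$. Then
$|Z_k|\le S_kw_k$. The pairs $(Z_k,S_k)$ are independent, and each $S_k$ is stochastically smaller
than $\sqrt A\max_{[0,1]}|W|$. In particular, $P(S_k\le2\sqrt A)\ge1/2$.

Suppose that \eqref{eq:B} holds on some $I\subset[0,T]$, and let $B$ be a finite set of indices.
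Intersecting with the independent event $\{S_k\le2\sqrt A\text{ for all }k\in B\}$, we get
\begin{equation}\label{eq:remove}
P\Big(\sum_{k\notin B}Z_k\le g\on I\Big)
\le2^{|B|}P\Big(Z^\nu\le g+2\sqrt A\sum_{k\in B}w_k\on I\Big)\le C^{|B|}\varpi e^{\kappa\|g\|}.
\end{equation}
Let $\cE$ be an event such that $(\mathbf 1_\cE,S_k)$ is independent of $(Z_j)_{j\ne k}$. Apply
\eqref{eq:remove} conditionally, with $B=\{k\}$ and $g=S_kw_k$. This gives
\begin{equation}\label{eq:joint}
P(\cE,\ Z^\nu\le0\on I)\le C\varpi E\big(\mathbf 1_\cE e^{CS_k}\big)\le C\varpi P(\cE)^{1/2}.
\end{equation}
By Step 1, these bounds apply to $Z$ with $\varpi=\pi_{|I|}$.

\medskip
\noindent\emph{Step 3: end of the proof of Lemma \ref{le:5}.}
Slepian's inequality gives $\pi_{T+T'}\ge\pi_T\pi_{T'}$, and hence $\pi_T\le e^{-\theta T}$.

For the converse, apply Step 2 to $Z$ on $[0,T+T']$. Let $\cE_k=\{S_k>C_7(1+|k-T|)\}$, and let
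$\Omega_0$ be the event that no $\cE_k$ occurs. For a large constant $C_7$, the Gaussian tails of
the $S_k$ and \eqref{eq:joint} give
\[
P(\Omega_0)\ge1/2,\qquad P(\Omega_0,\ Z\le0\on[0,T+T'])\ge\pi_{T+T'}/2 .
\]
Let $Z^-=\sum_{k\le T}Z_k$ and $Z^+=\sum_{k>T}Z_k$. On $\Omega_0$, we have $|Z^+|\le g$ on $[0,T]$
and $|Z^-|\le g$ on $[T,T+T']$, where $g(s)=Ce^{-|s-T|/4}$. By independence,
\[
\pi_{T+T'}\le2P(Z^-\le g\on[0,T])\,P(Z^+\le g\on[T,T+T']).
\]
Since $P(Z^+\le g\on[0,T])\ge1/2$, the first probability on the right is at most
$2P(Z\le2g\on[0,T])\le C\pi_T$. In the same way, the second is at most $C\pi_{T'}$. Thus
$\pi_{T+T'}\le C\pi_T\pi_{T'}$, and $\pi_{jT}\le(C\pi_T)^j$. Letting $j\to\infty$ gives
$e^{-\theta T}\le C\pi_T$.

\medskip
\noindent\emph{Step 4: coupling.}
By the Koml\'os--Major--Tusn\'ady theorem (see Ethier and Kurtz, 1986, Section~7.5), a unit
Poisson process $\Pi^0$ and a Brownian motion $W^0$ can be coupled so that
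\[
E\sup_{u\le x}|\Pi^0(u)-u-W^0(u)|\le C\log(2+x)\qquad\text{for all }x\ge0.
\]
Take an independent copy of this pair for each $k$. Define the increments of $\Pi$ and $W\circ\nu$
on $J_k$ by running the $k$th pair with the clocks $\Lambda-\Lambda(\inf J_k)$ and
$\nu-\nu(\inf J_k)$. Let $Y_k$ be the contribution of $J_k$ to $Y$, and put
\[
S_k'=\osc_k(\Pi-\Lambda)/\sigma_k,\qquad\Delta_k=\osc_k(\Pi-\Lambda-W\circ\nu)/\sigma_k .
\]
By \eqref{eq:env}, $|Y_k|\le S_k'w_k$ and $|Y_k-Z_k|\le\Delta_kw_k$. We have $\sigma_k\ge c$ and
$\Lambda(e^k)\le C\sigma_k^2$. Doob's inequality and the Poisson moment generating function
therefore give $Ee^{\lambda S'_k}\le C(\lambda)$ for each $\lambda>0$, uniformly in $k$ and $T$.

For $k\le T$, the two clocks are at most $C\nu_k$ and differ by at most
$C\nu_ke^{-\alpha(T-k)}$. The $1/4$-H\"older seminorm of Brownian motion on $[0,1]$ is integrable.
By scaling,
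\[
E\Delta_k\le C\nu_k^{-1/2}\log(2+\nu_k)+Ce^{-\alpha(T-k)/4}.
\]
For $k>T$, Doob's inequality gives $E\Delta_k\le ES_k+ES'_k\le Ce^{-(k-T)}$. In all cases,
$E\Delta_k\le Ce^{-\alpha d_k/8}$, where $d_k=\min(k,|k-T|)$.

Let $I=[k_0,T-k_0]$ with $k_0\ge0$, and put $\rho_k=e^{-\alpha d_k/8}\|w_k\|$. Since
$d_k+\operatorname{dist}(k,I)\ge k_0$, we have $\rho_k\le Ce^{-\alpha(d_k+k_0)/16}$. Hence
\begin{equation}\label{eq:sum}
\sum_k\big(\rho_k^{1/4}+\rho_k^{1/2}\big)\le Ce^{-\alpha k_0/64}.
\end{equation}
Call $k$ bad if $\Delta_k\|w_k\|>\rho_k^{1/2}$. This event depends only on the $k$th pair and has
probability at most $C\rho_k^{1/2}$. Almost surely, only finitely many indices are bad. The sum of
$|Y_k-Z_k|$ over the other indices is at most
\[
g_0=\sum_k\rho_k^{1/2}\,w_k/\|w_k\|,\qquad\text{and}\qquad\|g_0\|\le\sum_k\rho_k^{1/2}.
\]

\noindent\emph{Step 5: proof of Lemma \ref{le:6} i).}
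Take $k_0=0$. If $Y\le g$ on $I$ and $B$ is the set of bad indices, then
\[
\sum_{k\notin B}Z_k\le g+g_0+\sum_{k\in B}S'_kw_k\on I .
\]
For each finite $B$, condition on the pairs with index in $B$ and use \eqref{eq:remove}. By the
Cauchy--Schwarz inequality,
\[
P(Y\le g\on I)\le C\varpi e^{\kappa\|g\|}\sum_B\prod_{k\in B}
CE\big(\mathbf 1_{\{k\text{ bad}\}}e^{CS'_k}\big)
\le C\varpi e^{\kappa\|g\|}\prod_k\big(1+C\rho_k^{1/4}\big).
\]
The last product is bounded, by \eqref{eq:sum}.

\medskip
\noindent\emph{Step 6: proof of Lemma \ref{le:6} ii).}
Take $k_0$ so large that $\|g_0\|\le1/2$. If no index is bad and $Z\le-|g|-g_0$ on $I$, then
$Y\le g$ on $I$. By Lemma~\ref{le:5} and \eqref{eq:joint},
\begin{align*}
P(Y\le g\on I)&\ge P(Z\le-|g|-g_0\on I)-\sum_kP(k\text{ bad},\ Z\le0\on I)\\
&\ge\Big(e^{-\kappa_0}-C\sum_k\rho_k^{1/4}\Big)\pi_{|I|}.
\end{align*}
By \eqref{eq:sum}, the factor in parentheses is at least $e^{-\kappa_0}/2$ when $k_0$ is large.
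Since $\pi_{|I|}\ge\pi_T\ge ce^{-\theta T}$, the proof is complete.

\section*{References}
\small
\begin{description}
\item Aitchison, J. and Lauder, I. J. (1985). Kernel density estimation for compositional data.
{\it J. Roy. Statist. Soc. Ser. C}, {\bf 34}, 129--137.
\item Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of
Dirichlet kernel density estimators. {\it J. Multivariate Anal.}, {\bf 195}, 105158.
\item Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators.
{\it J. Statist. Plann. Inference}, {\bf 141}, 2287--2297. arXiv:1001.2477.
\item Bertin, K. and Klutchnikoff, N. (2014). Adaptive estimation of a density function using beta
kernels. {\it ESAIM Probab. Stat.}, {\bf 18}, 400--417.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
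application to the diffusion equation. {\it J. Funct. Anal.}, {\bf 22}, 366--389.
\item Chen, S. X. (1999). Beta kernel estimators for density functions.
{\it Comput. Statist. Data Anal.}, {\bf 31}, 131--145.
\item Dembo, A. and Mukherjee, S. (2015). No zero-crossings for random polynomials and the heat
equation. {\it Ann. Probab.}, {\bf 43}, 85--118.
\item Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002). Random polynomials having few or
no real zeros. {\it J. Amer. Math. Soc.}, {\bf 15}, 857--892.
\item Devroye, L. (1989). The double kernel method in density estimation.
{\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 25}, 533--580.
\item Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning
the parameters. In {\it High Dimensional Probability II}, 405--424. Birkh\"auser, Boston.
\item Ethier, S. N. and Kurtz, T. G. (1986). {\it Markov Processes: Characterization and
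Convergence.} Wiley, New York.
\item FitzGerald, W., Tribe, R. and Zaboronski, O. (2022). Asymptotic expansions for a class of
Fredholm Pfaffians and interacting particle systems. {\it Ann. Probab.}, {\bf 50}, 2409--2474.
\item Hazelton, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a
point. {\it Statist. Probab. Lett.}, {\bf 38}, 305--309.
\item Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process.} Cambridge University
Press.
\item Majumdar, S. N., Sire, C., Bray, A. J. and Cornell, S. J. (1996). Nontrivial exponent for
simple diffusion. {\it Phys. Rev. Lett.}, {\bf 77}, 2867--2870.
\item Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss
and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.
\item Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion
equation and related Kac polynomials. {\it Phys. Rev. Lett.}, {\bf 121}, 150601.
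\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
{\it Acta Sci. Math. (Szeged)}, {\bf 34}, 335--343.
\item Sain, S. R. and Scott, D. W. (2002). Zero-bias locally adaptive density estimators.
{\it Scand. J. Statist.}, {\bf 29}, 441--460.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
{\it Bell System Tech. J.}, {\bf 41}, 463--501.
\end{description}
\end{document}
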